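# Consistency by Construction: A Dichotomy for Sets of Decoding Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked model predicts tokens in many orders, and its predictions usually fit no single joint distribution. Majid et al. (2025) asked how to parameterize such conditionals so that they are consistent and still expressive. We study deterministic output layers that must be consistent whatever the underlying network computes. Their cost is governed by Arrow's single-peakedness condition from voting theory: among any three positions, one is never decoded last.

For every single-peaked set of orders, including every pair of orders, we construct a layer that makes any masked predictor exactly consistent along these orders. It uses $Kd^2$ calls for $d$ tokens from a vocabulary of size $K$. Its total variation error is at most the sum of the predictor's errors on $d^2$ specified conditionals.

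For every other set of orders, with each position replaced by a span of $n$ tokens, we prove two lower bounds. Turning every exponentially accurate predictor into a consistent model with error at most $0.3$ takes $2^{\Omega(n)}$ calls. Representing all distributions exactly, even just those uniform on their support, takes $2^{\Omega(n)}$ bits of network output per likelihood, whatever the network is designed to output. Bidirectional generation and encoder–decoder pairs lie on the easy side of this dichotomy, and fill-in-the-middle lies on the hard side.

## 1 INTRODUCTION

Masked language models, any-order autoregressive models and infilling models use one network to predict a token from many different contexts. Each decoding order then assigns its own likelihood to a sequence. These likelihoods would coincide if the predictions were the conditionals of one joint distribution. In trained models the predictions conflict (Young and You, 2023; Yao, 2026).

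Majid et al. (2025) characterized consistency through agreement between orders and through a local swap identity. They also showed that a natural logistic parameterization is consistent only for very restricted distributions. Their main open question is how to parameterize conditionals consistently while retaining rich joint distributions.

For a single order the solution is familiar: put a softmax on top of a network. Whatever the network computes, the result is a joint distribution, and a suitable network approximates any distribution as closely as we like. We ask how far this extends:

> For which sets of decoding orders is there an output layer that is consistent for every network, can represent every distribution, and consults the network only polynomially many times?

We first treat sets of orders that are *single-peaked* in the sense of Arrow (1963). Such a set can contain $2^{d-1}$ orders, and every pair of orders qualifies. We give an explicit layer, made of sums, products and minima, that can be placed on any masked predictor (Theorem 3.3). Its conditionals along these orders are exactly those of one joint distribution. It gives each sequence at least the smallest likelihood that the predictor gave it, over a natural closure of the set of orders. As a result, prediction errors add up and are not amplified.

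We then show that the condition is necessary when the objects being ordered are spans of $n$ tokens (Theorem 4.1). If it fails, a deterministic layer needs exponentially many calls to repair accurate masked predictors, even up to total variation error $0.3$ (Theorem 4.2). One might hope to avoid this by having the network output something other than conditionals, such as energies, latent codes or proofs of consistency. For exact representation, we prove that no such design works (Theorem 4.3).

Both lower bounds are unconditional and allow the layer unlimited computation. They count only its access to the network. Together with the construction, they show that two orders can always be reconciled at polynomial cost, while three orders can already require exponential cost.

**Related Work.** Consistency has been encouraged through training penalties (Liu et al., 2021; Liu et al., 2024) and through fitting small joint tables after training (Torroba Hennigen and Kim, 2023). Emerson (2026) proved that deciding the compatibility of two positive conditionals given by circuits is coNP-complete. Our layer enforces compatibility in that setting without deciding it. Probabilistic circuits are consistent in all orders because of their internal structure, and Broadrick et al. (2025) study the limits of that approach. We impose no structure on the network.

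Our construction builds on *vines* (Joe, 1996; Bedford and Cooke, 2002), which describe a distribution through freely chosen conditional couplings of pairs. Panagiotelis et al. (2012) evaluate discrete vines in quadratically many steps. Tran et al. (2026) identify regular vines with maximal single-peaked sets in Arrow's sense. Thus the recursive scheme of Section 3 and the combinatorics of Lemma 3.1 are known. Filling a table up to prescribed margins is also a standard rounding step in optimal transport (Altschuler et al., 2017). Our contribution in Section 3 is the rule that extracts the couplings from an inconsistent predictor, with its likelihood and error guarantees.

The closest classical obstructions are due to Vorob'ev (1962) and Bergsma and Rudas (2002). They show that cyclically overlapping marginals cannot be chosen independently. This does not exclude other parameterizations; a softmax over the entire joint table is one. To our knowledge, Theorems 4.2 and 4.3 are the first lower bounds on the cost of arbitrary consistent layers for a fixed set of orders.

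Our model of a layer resembles local reconstruction (Saks and Seshadhri, 2010). The proof of Theorem 4.3 plays local changes against the distance of a code, as Lovett and Viola (2012) do for sampling. It also uses unique neighbors, as in expander codes (Sipser and Spielman, 1996).

## 2 PRELIMINARIES

Sequences have $d$ tokens from $\{0,\dots,K-1\}$, where $K\ge2$. For $S\subseteq[d]$, we write $x_S$ for the tokens at positions in $S$. We abbreviate $S\setminus\{i\}$ to $S-i$ and $S\cup\{i\}$ to $S+i$. An *order* is a permutation $\sigma$ of $[d]$, and its *prefix sets* are $\sigma(\le t)=\{\sigma(1),\dots,\sigma(t)\}$ for $0\le t\le d$. Sets of orders are always nonempty.

A *masked predictor* $f$ returns a probability vector $f_{i|S}(\cdot\mid x_S)$ for every $i\notin S$ and every $x_S$. No relation among these vectors is assumed. Its likelihood in order $\sigma$ is

$$g_\sigma(x)=\prod_{t=1}^d f_{\sigma(t)|\sigma(<t)}\big(x_{\sigma(t)}\mid x_{\sigma(<t)}\big).$$

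Its error on a distribution $P$ is

$$\operatorname{err}_{i,S}(P,f)=\mathbb E_{x\sim P}\,d_{\rm TV}\big(f_{i|S}(\cdot\mid x_S),\,P(x_i=\cdot\mid x_S)\big).$$

For a distribution $\mu$ on pairs $(i,S)$, we write $\operatorname{err}_\mu$ for the $\mu$-average of these errors.

We call the output layer a *head* and the network beneath it a *backbone*. We consider two kinds of backbone. The first is an arbitrary masked predictor, where one call returns one probability vector. The second is an arbitrary array of bits, where one call returns one bit. The array may hold the outputs of any finite-precision network on all of its inputs, with any meaning that the designer chooses.

**Definition 2.1** (Consistency by construction). *A head for a set of orders $\Pi$ is a deterministic algorithm with adaptive access to a backbone $B$. Given $\sigma\in\Pi$ and $x_{\sigma(\le t)}$, it outputs a conditional probability for the last token. It is consistent by construction if, for every $B$, there is a distribution $Q_B$ such that the product of the first $t$ outputs equals $Q_B(x_{\sigma(\le t)})$ for all $\sigma\in\Pi$, $t$ and $x$. Its cost is the largest number of distinct calls used to evaluate one such product.*

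This is the autoregressive path consistency of Majid et al. (2025), restricted to $\Pi$ and required for every backbone.

**Definition 2.2** (Single-peaked orders). *A set $\Pi$ is single-peaked if every set of three positions contains one that is not the last of the three in any $\sigma\in\Pi$.*

Finally, let $\Pi$ be a set of orders of $[k]$. We write $\Pi^{(n)}$ for the set of orders of $d=kn$ tokens obtained by replacing each position with a span of $n$ tokens, read from left to right.

If $\Pi$ is single-peaked, then so is $\Pi^{(n)}$. Three tokens in different spans inherit the condition from $\Pi$. If two of the tokens share a span, the earlier one is never last.

## 3 SINGLE-PEAKED SETS OF ORDERS

Throughout this section $\Pi$ is single-peaked. The proofs are in Appendix A.

We first identify the conditionals that the head will use. For nonempty $S$, let $\operatorname{end}(S)$ be the set of positions that come last in $S$ under some $\sigma\in\Pi$. Let $\mathcal S$ be the smallest family that contains $[d]$ and contains $S-i$ whenever $S\in\mathcal S$ and $i\in\operatorname{end}(S)$. Put

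$$\mathcal A_\Pi=\{(i,S-i): S\in\mathcal S,\ i\in\operatorname{end}(S)\}.$$

Let $\overline\Pi$ consist of the orders $\tau$ for which every step $(\tau(t),\tau(<t))$ belongs to $\mathcal A_\Pi$.

For example, let $\Pi$ consist of the left-to-right and right-to-left orders. Then $\mathcal S$ is the family of intervals, and $\overline\Pi$ consists of the $2^{d-1}$ ways to grow an interval one token at a time.

**Lemma 3.1.**

*(a) Every nonempty $S$ has $|\operatorname{end}(S)|\le2$. If $i\in\operatorname{end}(S)$ and $i\in S'\subseteq S$, then $i\in\operatorname{end}(S')$.*

*(b) $\Pi\subseteq\overline\Pi$.*

*(c) A nonempty $S\in\mathcal S$ is determined by $\operatorname{end}(S)$. Hence $|\mathcal A_\Pi|\le d^2$.*

The head works in two passes. The first computes the probability mass on which all the orders agree. The second distributes the remaining mass so that the marginals match. The second pass always succeeds because each set has at most two ends, and any two nonnegative vectors with the same sum can be coupled.

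**Definition 3.2** (Coupling head). *Given a masked predictor $f$, set $w_\emptyset=Q_\emptyset=1$. For nonempty $S\in\mathcal S$, in order of increasing size, define*

$$w_S(x_S)=\min_{i\in\operatorname{end}(S)} w_{S-i}(x_{S-i})\,f_{i|S-i}(x_i\mid x_{S-i}).\tag{1}$$

*If $\operatorname{end}(S)=\{i\}$, put*

$$Q_S(x_S)=Q_{S-i}(x_{S-i})\,f_{i|S-i}(x_i\mid x_{S-i}).\tag{2}$$

*If $\operatorname{end}(S)=\{i,j\}$ with $i<j$, let $M=S-i-j$ and fix $x_M$. Write $a$ and $b$ for the tokens at $i$ and $j$. Define the row and column deficits*

$$r(a)=Q_{S-j}(x_M,a)-\sum_b w_S(x_M,a,b),\qquad c(b)=Q_{S-i}(x_M,b)-\sum_a w_S(x_M,a,b).$$

*Starting at $0$, lay out consecutive intervals $I_0,\dots,I_{K-1}$ of lengths $r(a)$. Again starting at $0$, lay out intervals $J_0,\dots,J_{K-1}$ of lengths $c(b)$. Put*

$$Q_S(x_M,a,b)=w_S(x_M,a,b)+\operatorname{length}(I_a\cap J_b).\tag{3}$$

*For the step $(i,S-i)$, the head outputs $Q_S(x_S)/Q_{S-i}(x_{S-i})$, or $1/K$ if the denominator is zero.*

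**Theorem 3.3** (Exact consistency at quadratic cost). *Let $\Pi$ be single-peaked. The coupling head is well defined and has the following properties for every masked predictor $f$.*

*(a) It is consistent by construction for $\overline\Pi$, with joint distribution $Q_f=Q_{[d]}$.*

*(b) Its cost is at most $Kd^2$, and its calls can be made in parallel. For rational predictions, and given the family $\mathcal S$ with its ends, it runs exactly in polynomial time.*

*(c) For every sequence $x$,*

$$Q_f(x)\ \ge\ \min_{\tau\in\overline\Pi}g_\tau(x).$$

*(d) For every distribution $P$,*

$$d_{\rm TV}(P,Q_f)\ \le\sum_{(i,S)\in\mathcal A_\Pi}\operatorname{err}_{i,S}(P,f).$$

*In particular, $Q_f=P$ whenever $f$ gives the conditionals of $P$ on $\mathcal A_\Pi$.*

So the head can represent every distribution. It also preserves model size up to a polynomial. If a small network approximates the conditionals in $\mathcal A_\Pi$, then the same network with this head is a small, accurate and exactly consistent model.

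The loss in likelihood can also be bounded without reference to a true distribution, using the swap defects of Majid et al. (2025). For $S\in\mathcal S$ with two ends $i,j$ and $M=S-i-j$, let

$$\Delta_S(x)=\left|\log\frac{f_{i|M}(x_i\mid x_M)\,f_{j|M+i}(x_j\mid x_{M+i})}{f_{j|M}(x_j\mid x_M)\,f_{i|M+j}(x_i\mid x_{M+j})}\right|.$$

**Proposition 3.4.** *Let $\Pi$ be single-peaked and let $f$ be positive. For every $\sigma\in\Pi$ and every $x$,*

$$-\log Q_f(x)\le-\log g_\sigma(x)+\sum_{S\in\mathcal S:\,|\operatorname{end}(S)|=2}\Delta_S(x).$$

## 4 GENERAL SETS OF ORDERS

We now show that, for orders of spans, single-peakedness is the exact boundary. The proofs are in Appendix B.

**Theorem 4.1** (Dichotomy). *Fix $K\ge2$ and a set $\Pi$ of orders of $[k]$. The following are equivalent.*

*(a) $\Pi$ is single-peaked.*

*(b) For each $n$ there are a head for $\Pi^{(n)}$ over masked predictors and a distribution $\mu_n$ with the following properties. The head is consistent by construction, it has cost $\operatorname{poly}(n)$, and for all $P$ and $f$,*

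$$d_{\rm TV}(P,Q_f)\le \operatorname{poly}(n)\cdot\operatorname{err}_{\mu_n}(P,f).$$

*(c) For each $n$ there is a head for $\Pi^{(n)}$ over bit arrays with the following properties. It is consistent by construction, it has cost $\operatorname{poly}(n)$, and the uniform distribution on each nonempty set of sequences equals $Q_B$ for some $B$.*

Section 3 shows that (a) implies (b) and (c). The converses follow from the two quantitative theorems below. Both theorems also apply to any set of token orders that contains $\Pi^{(n)}$.

### 4.1 Repairing an Accurate Predictor Takes Exponentially Many Calls

In the first bound, the head may call the predictor on any mask. Its designer may also choose the distribution of masks on which the predictor is accurate.

**Theorem 4.2.** *Suppose that $\Pi$ is not single-peaked. Let $n\ge99$ and $t=2^{\lfloor n/33\rfloor}$. Consider any head for $\Pi^{(n)}$ over masked predictors that is consistent by construction and has cost at most $t$. For every distribution $\mu$ on pairs $(i,S)$, there are $P$ and $f$ with*

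$$\operatorname{err}_\mu(P,f)\le\frac3t\qquad\text{and}\qquad d_{\rm TV}(P,Q_f)\ge\frac13-\frac1t .$$

The proof uses three spans, each of which is decoded after the other two in some order. Each value $y$ of one span is linked to a few random values $x$ and $z$ of the other two.

There are relatively few linked pairs $(x,y)$ and $(y,z)$. An accurate predictor can therefore conceal the dependence between $x$ and $z$ on all the calls used to evaluate these pairs. A successful head must still give the linked pairs most of the probability. Consistency then forces it to put mass on pairs $(x,z)$ that share a value $y$. If the predictor conceals the dependence everywhere, the head cannot recognize those pairs.

### 4.2 No Choice of Backbone Gives Exact Representation

The second bound allows the backbone to encode the target distribution in any way. It tolerates a constant error inside the support, provided that little probability leaks outside it.

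**Theorem 4.3.** *There is an absolute constant $N_0$ for which the following holds. Suppose that $\Pi$ is not single-peaked, and let $N$ be an integer with $N_0\le N\le2^n$. Consider any head for $\Pi^{(n)}$ over bit arrays that is consistent by construction and has cost at most $N^{1/800}$. There is a distribution $P$, uniform on at most $N^3$ sequences, such that every backbone $B$ satisfies*

$$d_{\rm TV}(P,Q_B)>\frac1{10}\qquad\text{or}\qquad Q_B\big(\{x:P(x)=0\}\big)>N^{-7}.$$

Taking $N=2^n$ gives an exponential bound for exact representation. More generally, approximating all distributions within a small error $\varepsilon$ costs $\min\{2^n,1/\varepsilon\}^{\Omega(1)}$ bits. For a head of polynomial cost, $N$ can be taken polynomial in $n$. The hard distribution is then a lookup table of polynomial size, so all of its conditionals are easy to compute.

The hard distributions are supported on the triangles of a graph. For a real function $u$ on the triangles, let $\partial u$ assign to each edge the sum of $u$ over the triangles containing it. If $u$ is a distribution, then $\partial u$ lists its pairwise marginals.

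**Lemma 4.4** (Many triangles, no small cancellations). *Let $\kappa=1/200$. For all sufficiently large $N$, there is a tripartite graph with $N$ vertices in each part and $m\ge N$ triangles such that:*

*(a) it has at most $mN^{-\kappa}$ edges;*

*(b) $\|u\|_1\le N^3\|\partial u\|_1$ whenever $u$ is supported on at most $N^\kappa$ triangles.*

By (a), two very different distributions must be encoded by backbones that agree on all the bits used for the pairwise marginals. Copying a few bits from one backbone to the other then changes a few triangle probabilities and leaves those marginals fixed. Property (b) forbids this.

## 5 EXAMPLES

**Any two orders.** Two orders put at most two elements of any triple last, so Theorem 3.3 always applies. In particular, left-to-right and right-to-left generation can share one joint distribution exactly. The same distribution is generated by every adaptive policy that starts anywhere and extends the current interval at either end.

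**Encoders and decoders.** Let $x$ and $z$ be token sequences, and take the two orders that generate one completely before the other. The coupling head gives a prior $Q(z)$, decoder $Q(x\mid z)$, evidence $Q(x)$ and encoder $Q(z\mid x)$ that satisfy Bayes' rule exactly. All four can be evaluated and sampled efficiently. In the discrete case, this enforces the compatibility that Liu et al. (2021) obtain approximately with a penalty. The accuracy guarantee requires good predictions from a prefix of $x$ together with a prefix of $z$.

**Fill-in-the-middle.** These models decode a prefix, then a suffix, then the gap (Bavarian et al., 2022). For three consecutive spans $X,Y,Z$, the possible gaps give the orders $XYZ$, $XZY$ and $YZX$. Each span is last in one of them. With spans of length about $d/3$, Theorems 4.2 and 4.3 give lower bounds of $2^{\Omega(d)}$, although fill-in-the-middle uses only $O(d^2)$ orders.

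**Several modalities.** Consider a model that generates its modalities in any order, each as a span of $n$ tokens. Two modalities fall under Theorem 3.3. Three or more fall under Theorems 4.2 and 4.3.

## 6 CONCLUSION

For a fixed set of orders of long spans, a deterministic head of polynomial cost can be consistent for every backbone and represent distributions exactly if and only if the orders are single-peaked. The same condition decides whether an accurate masked predictor can be repaired stably.

Several questions remain. Theorem 4.3 does not exclude a small constant error with a specially designed backbone. Neither lower bound covers heads whose guarantees hold only with high probability over a random seed drawn independently of the backbone. We also do not know the right cost for token orders that violate single-peakedness only on short spans. Finally, we have not tested the coupling head empirically, and its $Kd^2$ calls would need to be reduced for long sequences.

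# Supplementary Material

## A PROOFS FOR SINGLE-PEAKED SETS OF ORDERS

### A.1 Proof of Lemma 3.1

*Proof.* (a) If $i$ is last in $S$ under $\sigma$, it is last in every subset of $S$ that contains it. This proves the second claim. Three distinct elements of $\operatorname{end}(S)$ would therefore each be last in the triple that they form, contrary to Definition 2.2.

(b) Repeatedly removing the $\sigma$-last element from $[d]$ passes through all the prefix sets of $\sigma$.

(c) Every member of $\mathcal S$ is an intersection of prefix sets of orders in $\Pi$. This holds for $[d]$. If $i$ is last in $S$ under $\sigma$, then $S-i$ is the intersection of $S$ with the prefix of $\sigma$ before $i$, so the property passes from $S$ to $S-i$.

Consequently, a nonempty $S\in\mathcal S$ is the intersection, over $\sigma\in\Pi$, of the shortest prefix of $\sigma$ containing $S$. That prefix ends at the $\sigma$-last element of $S$, which is also the $\sigma$-last element of $\operatorname{end}(S)$. So $\operatorname{end}(S)$ determines $S$.

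At most $d$ members have one end and at most $\binom d2$ have two. Thus $|\mathcal A_\Pi|\le d+2\binom d2=d^2$. □

### A.2 Proof of Theorem 3.3

*Proof.* **Step 1: consistency.** We prove by induction on $|S|$ that

$$Q_S\ge w_S\ge0,\qquad \sum_{x_i}Q_S(x_S)=Q_{S-i}(x_{S-i})\quad\text{for each }i\in\operatorname{end}(S).\tag{4}$$

If $S$ has one end, this follows from (1) and (2).

Suppose that $\operatorname{end}(S)=\{i,j\}$. By (1) and the induction hypothesis,

$$\sum_b w_S(x_M,a,b)\le w_{S-j}(x_M,a)\le Q_{S-j}(x_M,a).$$

So $r(a)\ge0$, and similarly $c(b)\ge0$.

Lemma 3.1(a) gives $i\in\operatorname{end}(S-j)$ and $j\in\operatorname{end}(S-i)$. Hence $M\in\mathcal S$, and both $Q_{S-j}$ and $Q_{S-i}$ have marginal $Q_M$. It follows that

$$\sum_a r(a)=Q_M(x_M)-\sum_{a,b}w_S(x_M,a,b)=\sum_b c(b).$$

The intervals $I_a$ and $J_b$ therefore partition the same segment. The table added in (3) is nonnegative, with row sums $r$ and column sums $c$. This proves (4).

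Each $S\in\mathcal S$ is reached from $[d]$ by removing ends, so each $Q_S$ is a marginal of $Q_{[d]}$. Since $Q_\emptyset=1$, the function $Q_{[d]}$ is a distribution. Along any $\tau\in\overline\Pi$, the product of the outputs telescopes to $Q_{\tau(\le t)}$. Once a prefix has probability zero, both sides stay zero. This proves (a).

**Step 2: cost.** Fix a prefix set $T$ and tokens $x_T$. For each $S\in\mathcal S$ contained in $T$, tabulate $w_S$ and $Q_S$ on the at most $K^2$ assignments that agree with $x$ outside $\operatorname{end}(S)$.

Suppose that $\operatorname{end}(S)=\{i,j\}$. Its table needs $w_{S-j}$ and $Q_{S-j}$ at the points $(x_M,a)$. These points differ from $x$ only at $i\in\operatorname{end}(S-j)$, so they are already tabulated. The same holds for $S-i$. The table also needs the $2K$ vectors $f_{j|S-j}(\cdot\mid x_M,a)$ and $f_{i|S-i}(\cdot\mid x_M,b)$.

A set with one end needs only tabulated values at $x_{S-i}$ and one call. The total number of calls is at most $d+2K\binom d2\le Kd^2$, and their arguments depend only on $x_T$.

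For rational predictions, let $D$ be the product of the denominators of all the numbers returned. By induction, each entry of the table for $S$ is an integer combination of products of these numbers, where each product has at most one factor for each context size below $|S|$. Each entry is thus a multiple of $1/D$ in $[0,1]$, and has polynomial bit length. This proves (b).

**Step 3: likelihood.** Unrolling (1) gives $w_{[d]}(x)=\min_{\tau\in\overline\Pi}g_\tau(x)$. Together with (4), this proves (c).

**Step 4: accuracy.** For $P(x)>0$, put $\rho_{i,S}(x)=f_{i|S}(x_i\mid x_S)/P(x_i\mid x_S)$. By the chain rule for $P$, the ratio $g_\tau(x)/P(x)$ is the product of the $\rho_{i,S}(x)$ over the steps of $\tau$. Part (c) therefore gives

$$\frac{Q_f(x)}{P(x)}\ \ge\prod_{(i,S)\in\mathcal A_\Pi}\min\{1,\rho_{i,S}(x)\}\ \ge\ 1-\sum_{(i,S)\in\mathcal A_\Pi}\big(1-\rho_{i,S}(x)\big)_+ .$$

Now use $d_{\rm TV}(P,Q_f)=\mathbb E_P(1-Q_f/P)_+$ and $\mathbb E_P(1-\rho_{i,S})_+=\operatorname{err}_{i,S}(P,f)$. □

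### A.3 Proof of Proposition 3.4

*Proof.* We sort any $\tau\in\overline\Pi$ into $\sigma$ by adjacent swaps. First move $\sigma(d)$ to the right until it is in place $d$, then move $\sigma(d-1)$ to place $d-1$, and so on.

Consider a swap that moves $i=\sigma(t)$ past $j$. Let $S$ be the prefix set of the current order that ends at $j$, so that $j\in\operatorname{end}(S)$. Since $i\in S\subseteq\sigma(\le t)$, we also have $i\in\operatorname{end}(S)$. Thus $\operatorname{end}(S)=\{i,j\}$. By Lemma 3.1(a), the swapped order remains in $\overline\Pi$. Its log-likelihood differs from the previous one by $\Delta_S(x)$ in absolute value.

Each pair $\{i,j\}$ is swapped at most once, so each $S$ occurs at most once. Hence $\log g_\tau(x)\ge\log g_\sigma(x)-\sum_S\Delta_S(x)$. Apply Theorem 3.3(c). □

## B PROOFS FOR GENERAL SETS OF ORDERS

Suppose that $\Pi$ is not single-peaked. There are three spans $X,Y,Z$ and orders $\sigma_X,\sigma_Y,\sigma_Z\in\Pi$ such that each span $V$ is the last of the three in $\sigma_V$. Our hard distributions put values $x,y,z$ on these spans and zeros on all other spans.

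For a prefix set $S$ made of whole spans, let $[x,y,z]_S$ be the event that the tokens in $S$ agree with this sequence. We omit an argument when its span lies outside $S$. To *evaluate* such an event means to run the head along a fixed order having $S$ as a prefix. If the head has cost $q$, this computes the probability of the event under $Q_B$ using at most $q$ calls.

### B.1 Proof of Theorem 4.2

*Proof.* For each $V\in\{X,Y,Z\}$, let $S_V$ be the shortest prefix of $\sigma_V$ containing the other two spans. Let $S'$ be $S_Y$ with its last span removed. That last span is $X$ or $Z$. Set

$$R=t^6,\qquad L=t^{17},\qquad W=t^{19},\qquad N=t^{33}.$$

These are powers of two, with $RL\le N\le2^n$ and $t\ge8$.

**Step 1: the distribution.** Let $\omega=(a_y,b_y)_{y\in[N]}$ consist of independent, uniformly random functions $a_y,b_y:[R]\to[L]$. Let $X_y$ and $Z_y$ be the graphs of $a_y$ and $b_y$. Each is an $R$-element subset of $[R]\times[L]$.

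Under $P=P_\omega$, choose $y$ uniformly from $[N]$. Then choose $x\in X_y$ and $z\in Z_y$ independently and uniformly. Write these values in binary at the start of their spans. Call the positions used for this purpose *active*. All other positions hold zero.

**Step 2: a second moment bound.** Suppose that a set $S$ contains $\ell_X,\ell_Y,\ell_Z$ active positions from the three spans. Write $\ell=\ell_X+\ell_Y+\ell_Z$ and

$$\chi^2(S)=2^\ell\sum_{\xi}P_S(\xi)^2-1,$$

where $P_S$ is the marginal on $S$. This is the $\chi^2$-divergence of $P_S$ from the uniform distribution on the active bits.

Draw two independent samples from $P_\omega$ and average over $\omega$. There are two ways for them to agree on $S$.

- With probability $2^{-\ell_Y}-1/N$, their values of $y$ are different but agree on $S$. The remaining active positions then agree with probability $2^{-\ell_X-\ell_Z}$.
- With probability $1/N$, their values of $y$ are equal. The remaining active positions then agree with probability at most $(1/R+2^{-\ell_X})(1/R+2^{-\ell_Z})$.

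Therefore

$$\mathbb E\,\chi^2(S)\le\frac{2^{\ell_Y}}N\cdot\frac{2^{\ell_X}+2^{\ell_Z}}R+\frac{2^\ell}{NR^2}.$$

Since $2^{\ell_X},2^{\ell_Z}\le RL$ and $W=t^2L$, we obtain

$$\mathbb E\,\chi^2(S)\le\frac2{t^2}+\frac{2^\ell}{NR^2}\qquad\text{whenever }N2^{-\ell_Y}\ge W.\tag{5}$$

**Step 3: two predictors.** Call $S$ *narrow* if $N2^{-\ell_Y}\le W$, and *wide* otherwise. A value $y$ is *compatible* with a call if it agrees with the context on the visible active positions of $Y$. A call with a narrow context is compatible with at most $W$ values.

Define a predictor $f^\omega$ as follows. On a narrow context of positive probability, it returns the true conditional of $P_\omega$. On every other context, it returns a fair bit for an active target and the token zero for an inactive target. Thus $(a_y,b_y)$ affects $f^\omega$ only on narrow calls compatible with $y$.

Run the head on $f^\omega$ to evaluate all of the following events:

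1. $[x,y]_{S_Z}$ for $y\in[N]$ and $x\in X_y$;
2. $[y,z]_{S_X}$ for $y\in[N]$ and $z\in Z_y$;
3. the $RL$ events $[x]_{S'}$ or $[z]_{S'}$, according to which span lies in $S'$, with the argument ranging over $[R]\times[L]$.

Let $\mathcal I$ be the set of calls made. Then $|\mathcal I|\le3NRt$.

Define $f$ to agree with $f^\omega$ on $\mathcal I$ and on contexts of probability zero. Everywhere else, let it return the true conditional of $P_\omega$. The listed evaluations run identically on $f$ and $f^\omega$. So each listed event has the same probability under $Q_f$ and $Q_{f^\omega}$.

**Step 4: the predictor $f$ is accurate.** We claim that $\mathbb E\operatorname{err}_{i,S}(P,f)\le1/t$ for every $(i,S)$. The error is zero if $S$ is narrow or $i$ is inactive. Otherwise $N2^{-\ell_Y}\ge2W$, so (5) applies to both $S$ and $S+i$. Let $\ell$ be the number of active positions in $S$.

*Case 1: $2^\ell\le NR^2/t^2$.* The error is at most the error of always predicting a fair bit. By the triangle inequality and Cauchy–Schwarz, this error satisfies

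$$\frac12\sum_\xi\big|P_{S+i}(\xi,1)-P_{S+i}(\xi,0)\big|\le\frac12\sqrt{\chi^2(S+i)}.$$

By (5), $\mathbb E\,\chi^2(S+i)\le4/t^2$. Jensen's inequality gives the claim.

*Case 2: $2^\ell>NR^2/t^2$.* Now (5) gives

$$\mathbb E\sum_\xi P_S(\xi)^2\le\frac{t^2+3}{NR^2}\le\frac{2t^2}{NR^2}.$$

The predictor errs only on calls in $\mathcal I$. By Cauchy–Schwarz, the corresponding contexts have total probability at most $\big(|\mathcal I|\sum_\xi P_S(\xi)^2\big)^{1/2}$. The expected error is therefore at most $(6t^3/R)^{1/2}\le1/t$.

Averaging over $\mu$ gives $\mathbb E\operatorname{err}_\mu(P,f)\le1/t$.

**Step 5: the head cannot find $y$ from $(x,z)$.** Take an independent copy $\tilde\omega$ of $\omega$. Let $\omega(y)$ be $\omega$ with its $y$-th entry replaced by that of $\tilde\omega$. Then $f^{\omega(y)}$ is independent of $(X_y,Z_y)$. Moreover, the law of the triple $(f^{\omega(y)},X_y,Z_y)$ does not depend on $y$.

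Run the head on $f^{\omega(y)}$ to evaluate $[x,z]_{S_Y}$ for all $(x,z)\in X_y\times Z_y$. Call $y$ *bad* if one of these evaluations makes a narrow call compatible with $y$, and *good* otherwise. For good $y$, the evaluations run identically on $f^\omega$.

The evaluations are determined by the triple above. They make at most $R^2t$ calls, and the narrow ones are compatible with at most $R^2tW$ values in total. Since the law of the triple is the same for each $y$, the fraction $\beta$ of bad values satisfies

$$\mathbb E\beta\le R^2tW/N=1/t.$$

Next put

$$\lambda=\sum_{y\in[N]}\ \sum_{(x,z)\in X_y\times Z_y}Q_{f^{\omega(y)}}\big([x,z]_{S_Y}\big).$$

The events $[x,z]_{S_Y}$ are disjoint. Each fixed pair belongs to $X_y\times Z_y$ with probability $L^{-2}$, independently of $f^{\omega(y)}$. Hence $\mathbb E\lambda\le N/L^2=1/t$.

We can therefore fix $\omega$ and $\tilde\omega$ so that

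$$\operatorname{err}_\mu(P,f)+\beta+\lambda\le3/t.\tag{6}$$

**Step 6: applying consistency.** Let $\delta=d_{\rm TV}(P,Q_f)$. Let $F_1$ be the union of the events of type 1 in Step 3 with $y$ good. Let $F_2$ and $F_3$ be the unions of all events of types 2 and 3. These are disjoint unions, and their probabilities under $P$ are $1-\beta$, $1$ and $1$.

Under $Q_f$, each probability is smaller by at most $\delta$. By Step 3, the same holds under $Q_{f^\omega}$. Since $Q_{f^\omega}$ is a single joint distribution,

$$Q_{f^\omega}(F_1\cap F_2\cap F_3)\ge1-\beta-3\delta.$$

On this intersection, $Y$ holds a good value $y$, the spans $X,Z$ hold a pair in $X_y\times Z_y$, and all other spans in $S_Y$ hold zero. Consequently,

$$1-\beta-3\delta\ \le\sum_{y\text{ good}}\ \sum_{(x,z)\in X_y\times Z_y}Q_{f^\omega}\big([x,z]_{S_Y}\big)\ \le\ \lambda .$$

Together with (6), this gives $\delta\ge1/3-1/t$. □

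### B.2 Proof of Lemma 4.4

*Proof.* Put $s=N^\kappa$ and $p=N^{-1/2+\kappa}$. An *octahedron* is a complete tripartite graph with two vertices in each part.

**Step 1: the graph.** Include each edge between different parts independently with probability $p$.

Let $v\le3s$ and $j=\lceil49v/24\rceil$. The number of ways to choose $j$ pairs among $v$ vertices is at most $(\mathrm e v^2/2j)^j\le v^j$. So the probability that some $v$ vertices span at least $j$ edges is at most

$$(3N)^v(vp)^j\le\Big(3N\big(3N^{-0.49}\big)^{49/24}\Big)^v=\big(O(N^{-1/2400})\big)^v .$$

Summing over $v$ shows that, with probability tending to one,

$$\text{every set of }v\le3s\text{ vertices spans at most }49v/24\text{ edges}.\tag{7}$$

The number of triangles has mean $N^3p^3$ and variance $O(N^3p^3+N^4p^5)$. The expected number of octahedra is at most $N^6p^{12}=N^{12\kappa}$. By the Chebyshev and Markov inequalities, with probability tending to one there are $(1+o(1))N^3p^3$ triangles, at most $4N^2p$ edges and at most $N^{13\kappa}$ octahedra.

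Fix a graph with all these properties, and delete one edge from each octahedron. This preserves (7) and destroys at most $N^{1+13\kappa}$ triangles. Thus $m\ge N^3p^3/2\ge N$. The ratio of triangles to edges is at least $N^{2\kappa}/8\ge N^\kappa$, which proves (a).

**Step 2: private edges.** Let $\mathcal T$ be a nonempty set of at most $s$ triangles. An edge is *private* if it lies in exactly one triangle of $\mathcal T$. We claim that at least $|\mathcal T|/360$ triangles of $\mathcal T$ have a private edge.

Work in the graph formed by the triangles of $\mathcal T$, and let $v$ be its number of vertices. By (7), each of its nonempty subgraphs has a vertex of degree at most four. In a tripartite graph, such a vertex lies in at most four triangles. Removing these vertices successively shows that

$$|\mathcal T|\le4v.\tag{8}$$

Call a vertex *open* if it meets a private edge. The *link* of a vertex is the bipartite graph on its neighbors in which two neighbors are joined if they form a triangle of $\mathcal T$ with it. If a vertex is not open, its link has minimum degree at least two. The vertex then has at least two neighbors in each of the other parts, and so has degree at least four. Call a vertex *plain* if it is not open and has degree exactly four. Its link is then $K_{2,2}$.

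Every plain vertex has a neighbor that is not plain. To see this, let $x$ be plain, with neighbors $y,y'$ in one part and $z,z'$ in another. Suppose that $y$ and $z$ are plain. The neighbors of $y$ are $x,z,z'$ and one further vertex $x'$, which is adjacent to both $z$ and $z'$. The neighbors of $z$ are then $x,x',y,y'$, so $x'$ is adjacent to $y'$. The six vertices form an octahedron, which is a contradiction.

Let $v_0$ be the number of open vertices and $v_1$ the number of vertices that are not plain. By (7),

$$\sum_{\text{not plain}}(\deg-4)=\sum_{\text{all}}(\deg-4)\le v/12 .$$

Open vertices have degree at least two, and the other non-plain vertices have degree at least five. The left side is therefore at least $v_1-3v_0$. Hence $v_1\le v/12+3v_0$.

Each plain vertex has a non-plain neighbor. So the number of plain vertices is at most the total degree of the non-plain vertices, which is at most $v/12+4v_1$. Thus

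$$v\le v/12+5v_1\le v/2+15v_0 .$$

This gives $v_0\ge v/30$. Every open vertex lies in a triangle with a private edge, so there are at least $v/90$ such triangles. The claim follows from (8).

**Step 3: peeling.** Let $u\ne0$ have support $\mathcal T$ of size at most $s$. Let $u^*$ be its restriction to the triangles with a private edge. On a private edge, $\partial u$ equals the value of $u$ on the triangle containing it. Different triangles have different private edges, so

$$\|u^*\|_1\le\|\partial u\|_1,\qquad \|\partial(u-u^*)\|_1\le\|\partial u\|_1+3\|u^*\|_1\le4\|\partial u\|_1.$$

Repeat with $u-u^*$. By Step 2, the support is empty after $r\le360\ln s+1$ rounds. Summing the removed parts gives

$$\|u\|_1\le\frac{4^r}3\|\partial u\|_1\le\frac43N^{1.8\ln4}\|\partial u\|_1\le N^3\|\partial u\|_1 .$$

This proves (b). □

### B.3 Proof of Theorem 4.3

*Proof.* Take the graph from Lemma 4.4. Identify its three parts with $N$ binary values of the spans $X,Y,Z$. Let $H$ be its set of triangles, so that $m=|H|\le N^3$. Let $q\le N^{\kappa/4}$ be the cost of the head.

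In this proof, $S_V$ denotes the prefix of $\sigma_V$ that ends just before $V$. Put $T=S_X\cup X$, which is also a prefix set. For a triangle $h$, and for an edge $e$ that avoids the part $V$, define

$$v_h(B)=Q_B([h]_T),\qquad \pi_e(B)=Q_B([e]_{S_V}).$$

Each of these numbers is computed by a fixed decision tree of depth at most $q$ in the bits of $B$.

Put $\varepsilon=N^{-7}$. Suppose, for a contradiction, that the uniform distribution $P$ on every nonempty subset of $H$ has a backbone $B$ with

$$d_{\rm TV}(P,Q_B)\le1/10,\qquad Q_B(\operatorname{supp}P)\ge1-\varepsilon .\tag{9}$$

Fix one such backbone for each $P$.

**Step 1: edge probabilities constrain triangle probabilities.** Let $E_V$ be the disjoint union of the events $[e]_{S_V}$ over the edges that avoid $V$. We claim that every backbone $B$ satisfies

$$Q_B(E_X),\,Q_B(E_Y),\,Q_B(E_Z)\ge1-\varepsilon\quad\Longrightarrow\quad\|\partial v(B)-\pi(B)\|_1\le18\varepsilon.\tag{10}$$

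Let $E=E_X\cap E_Y\cap E_Z$, which has probability at least $1-3\varepsilon$. On $E$, the three spans hold a triangle of the graph, and all other spans in $S_X\cup S_Y\cup S_Z$ hold zero. So the events $[e]_{S_V}$ and $\bigcup_{h\ni e}[h]_T$ have the same intersection with $E$.

As $e$ ranges over the edges avoiding $V$, each of these two families of events is disjoint. These edges therefore contribute at most $2Q_B(E^c)\le6\varepsilon$ to the norm. Summing over the three choices of $V$ proves (10).

**Step 2: two distant distributions with the same signature.** Call an address *heavy* for $B$ if it is read by more than $N^{3\kappa/4}$ of the evaluations $v_h(B)$. There are at most $mqN^{-3\kappa/4}\le mN^{-\kappa/2}$ heavy addresses. The *signature* of $B$ consists of:

1. the leaf reached in the decision tree of each $\pi_e$;
2. the set of heavy addresses, together with the bits stored at them.

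By Lemma 4.4(a), the first item has at most $2^{qmN^{-\kappa}}$ possible values. The decision trees for the $v_h$ mention at most $m2^q$ addresses in total. So the second item has at most $(m2^{q+1}+1)^{mN^{-\kappa/2}}$ possible values. Since $q\le N^{\kappa/4}$ and $m\le N^3$, there are $2^{o(m)}$ signatures as $N\to\infty$.

Choose subsets of $H$ of size $\lfloor m/2\rfloor$ greedily, so that their pairwise symmetric differences have size at least $m/4$. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points. For large $N$, we thus obtain at least $2^{m/6}$ subsets. Their uniform distributions are at pairwise $\ell_1$ distance at least $1/2$.

Two of these distributions, $P$ and $P'$, have backbones $B$ and $B'$ with the same signature. Viewing $P$ and $P'$ as vectors on $H$, (9) gives $\|v(B)-P\|_1\le1/5$ and $\|v(B')-P'\|_1\le1/5$. Hence $\|v(B)-v(B')\|_1\ge1/10$, and some triangle $h$ satisfies

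$$|v_h(B)-v_h(B')|\ge\frac1{10m}.\tag{11}$$

**Step 3: a hybrid backbone.** Form $B''$ from $B'$ by copying from $B$ the at most $q$ bits that are read when evaluating $v_h(B)$. Then $v_h(B'')=v_h(B)$.

The two signatures agree. So $B$ and $B'$ agree on every address read by an edge evaluation, and on every heavy address. None of these addresses changes when we form $B''$. This has two consequences.

First, $\pi(B'')=\pi(B')$. Each $E_V$ contains the support of $P'$, and its probability is a sum of coordinates of $\pi$. The hypothesis of (10) therefore holds for both $B'$ and $B''$. Here we use consistency by construction, which guarantees that $Q_{B''}$ is a distribution. For $u=v(B'')-v(B')$, we get $\|\partial u\|_1\le36\varepsilon$.

Second, a coordinate of $u$ can be nonzero only if its evaluation on $B'$ reads a changed address. There are at most $q$ changed addresses, and none is heavy. So $u$ is supported on at most $qN^{3\kappa/4}\le N^\kappa$ triangles.

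Lemma 4.4(b) and (11) now give

$$\frac1{10N^3}\le\|u\|_1\le36N^3\varepsilon=\frac{36}{N^4},$$

which is false for $N>360$. □

### B.4 Proof of Theorem 4.1

*Proof.* Suppose that $\Pi$ is single-peaked. Then so is $\Pi^{(n)}$. Theorem 3.3 gives (b), with $\mu_n$ uniform on $\mathcal A_{\Pi^{(n)}}$ and error factor $(kn)^2$.

For (c), let the bit array store $K$ nonnegative integers for each target and context. Each integer has $\lceil d\log_2K\rceil+1$ bits. Normalize them to obtain a probability vector, using the uniform vector if all are zero. Every array then defines a masked predictor, and the coupling head reads polynomially many bits of it. To represent the uniform distribution on a set, store the number of members of that set that extend the context by each token. Theorem 3.3(d) gives exact equality.

Now suppose that $\Pi$ is not single-peaked. For large $n$, a head of polynomial cost has cost at most $t=2^{\lfloor n/33\rfloor}$. Theorem 4.2 and (b) would give $1/3-1/t\le\operatorname{poly}(n)/t$, which is false. Likewise, Theorem 4.3 with $N=2^n$ contradicts (c). □
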